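# A Short Proof of Altar's Theorem on the Optimum Use of an Investment Fund

Claude

*Autonomous unpublished manuscript*

*We prove, for real data and however ties are broken, that every plan produced by Altar's algorithm is cheapest among the plans needing no more investment. The proof rests on one explicit formula for prices and uses no outside result. We also show that the algorithm is finite if the capacities and the initial plan are rational, or if one further rule for ties is followed. Without some such proviso it need not be finite.*

When the plants of an industrial branch share a limited investment fund, the cheapest way of supplying the users may need more investment than is available. Output must then be moved to plants with a lower investment per unit, at the least possible extra cost.

Altar [1] does this greedily, always choosing the transfer with the smallest extra cost per unit of investment saved. His main result, Theorem 2.2 of [1], says that the resulting plan is optimal for the fund it uses.

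This note shows that the distances which the algorithm computes already certify that fact. The first part states the model and reviews earlier work. The second gives the algorithm and the proof, and then treats the separate question of finiteness. The third applies the proof to Altar's numerical data.

## 1. SETTING THE PROBLEM

There are $m$ production centres, called *lines*, and $n$ users, called *columns*. The data are the following real numbers:

- $a_i>0$, the capacity of centre $i$;
- $b_j\ge 0$, the requirement of user $j$;
- $c_{ij}$, the cost of supplying one unit from $i$ to $j$;
- $e_i$, the investment per unit of output at $i$;
- $I$, the investment fund.

As in [1], we assume $\sum a_i>\sum b_j$. (With equality all outputs are fixed and no transfer is possible.) Centres of zero capacity play no part and are deleted.

A *plan* is a matrix $X=(x_{ij})$ with

$$x_{ij}\ge 0,\qquad \sum_i x_{ij}=b_j,\qquad X_i:=\sum_j x_{ij}\le a_i. \tag{1.1}$$

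Its cost and its investment are

$$Z(X)=\sum_{i,j}c_{ij}x_{ij},\qquad K(X)=\sum_i e_iX_i. \tag{1.2}$$

*Model B* is the minimisation of $Z$ over all plans. *Model A* is the minimisation of $Z$ over the plans with $K(X)\le I$.

Altar derives his theorem from a "fundamental" Theorem 2.1, whose proof he defers to another paper. His derivation also has a gap. In formulae (2.37) and (2.42) of [1], a least distance and a greatest difference of investments are chosen separately, so their quotient may fall below the ratio that he needs. Moreover, only the first step of the algorithm is treated, and later steps do not in general start from an optimum of model B.

Model A is by now well understood. It can be solved by specialised simplex methods [2, 3] or by a search for the Lagrange multiplier [4]. Passing through the optima of $Z+\lambda K$ as $\lambda$ grows goes back to Gass and Saaty [5]; see [6] for a recent general form. Oki and Shioura [7] treat a related greedy method for M-convex functions, with a constraint whose coefficients are 0 or 1.

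We know of no later proof written for Altar's algorithm itself. The shortest route to it that we know in the standard theory [8, §§3.5, 9.3] has three stages. One builds the residual network, proves by induction that the difference of two flows decomposes into cycles, and estimates those cycles for the costs $c_{ij}+\lambda e_i$.

The proof below needs no auxiliary network, decomposition theorem, basis or duality theorem. A competing plan enters only through the relations (1.1). Altar's fundamental theorem becomes a special case of the main one.

The underlying ideas are classical. The multiplier argument is Everett's [9], and shortest distances are the usual source of prices in network problems [8, 10]. The saving comes from writing the prices in the closed form (2.6), in terms of Altar's own distances. The finiteness argument for real data adapts that of Edmonds and Karp [10].

## 2. COMPUTATION ALGORITHM

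The following definitions refer to a given plan $X$.

**Definition 2.1.** Line $i$ is *free* if $X_i<a_i$, and *full* otherwise. Since $\sum a_i>\sum b_j$, some line is free.

**Definition 2.2.** A *path* from line $i_0$ to line $i_s$ is a sequence $i_0,j_0,i_1,\dots,j_{s-1},i_s$, where $s\ge0$ and $x_{i_tj_t}>0$ for all $t<s$. It is *simple* if its lines are distinct, and *closed* if $i_s=i_0$. Its *length* is

$$l=\sum_{t<s}\,(c_{i_{t+1}j_t}-c_{i_tj_t}).$$

The *distance* $d_{ik}$ is the least length of a simple path from $i$ to $k$, or $+\infty$ if there is none. Thus $d_{kk}=0$. If $X_i>0$, then $d_{ik}$ is finite for every $k$, as a path with $s\le1$ shows.

**Definition 2.3.** To *shift* $u$ along a path is to move $u$ units from cell $(i_t,j_t)$ to cell $(i_{t+1},j_t)$ for each $t<s$.

A shift preserves the column sums and transfers $u$ units of output from $i_0$ to $i_s$. Hence

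$$Z\text{ changes by }ul,\qquad K\text{ changes by }-u(e_{i_0}-e_{i_s}). \tag{2.1}$$

If the path is closed or ends at a free line, the result is a plan for all small $u>0$.

**Altar's algorithm.** Start from any optimum $X^0$ of model B. While the current plan $X$ has $K(X)>I$, perform the following *step*.

Call a pair $(i,k)$ *admissible* if $k$ is free, $e_i>e_k$ and $d_{ik}<\infty$. If there is no such pair, stop. Otherwise put

$$\Delta=\min_{(i,k)\text{ admissible}}\frac{d_{ik}}{e_i-e_k}. \tag{2.2}$$

Among the pairs attaining this minimum, choose a pair $(p,q)$ with $e_p-e_q$ greatest. Choose a simple path $P$ from $p$ to $q$ of length $d_{pq}$, and shift along it the amount

$$u=\min\Big\{\min_{t<s}x_{i_tj_t},\ \ a_q-X_q,\ \ \frac{K(X)-I}{e_p-e_q}\Big\}. \tag{2.3}$$

The result $X'$ is a plan, and $I\le K(X')<K(X)$.

**Theorem 2.1** (Altar's Theorem 2.2, for every step). *Each plan $X^r$ produced by the algorithm minimises $Z$ among all plans $Y$ with $K(Y)\le K(X^r)$.*

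**Proof.** It suffices to show that $X^r$ minimises $Z+\mu K$ over all plans for some $\mu\ge0$. For then $K(Y)\le K(X^r)$ gives $Z(Y)-Z(X^r)\ge\mu\,(K(X^r)-K(Y))\ge0$.

For $X^0$ take $\mu=0$. Suppose that $X$ minimises $Z+\mu K$, and that a step leads from $X$ to $X'$. We show that $\Delta\ge\mu$ and that $X'$ minimises $Z+\Delta K$.

A small shift that gives a plan cannot lower $Z+\mu K$. By (2.1), every path from $i$ to $k$ therefore satisfies

$$l\ge\mu(e_i-e_k)\qquad\text{if $k$ is free or $k=i$.} \tag{2.4}$$

So closed paths have nonnegative length, and cutting them out shows that no path from $i$ to $k$ is shorter than $d_{ik}$. It also follows that $\Delta\ge\mu$. Hence

$$d_{ik}\ge\Delta(e_i-e_k)\qquad\text{for all $i$ and all free $k$,} \tag{2.5}$$

by (2.2) when $e_i>e_k$, and by (2.4) and $\Delta\ge\mu$ when $e_i\le e_k$.

Give each line the price

$$\boxed{\,v_i=\min_{k\text{ free}}\,(d_{ik}+\Delta e_k).\,} \tag{2.6}$$

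This is finite, since line $i$ is free or has $X_i>0$. From (2.5) and $d_{ii}=0$ we get

$$v_i\ge\Delta e_i,\quad\text{with equality if $i$ is free.} \tag{2.7}$$

If $x_{ij}>0$, we may put $i,j$ in front of any path starting at any line $h$. Thus $d_{ik}\le c_{hj}-c_{ij}+d_{hk}$, and so

$$c_{ij}+v_i\le c_{hj}+v_h\quad\text{for all $h$, whenever $x_{ij}>0$.} \tag{2.8}$$

For every plan $Y$ we now have

$$Z(Y)-Z(X)\ \ge\ \sum_i v_i\,(X_i-Y_i)\ \ge\ \Delta\sum_i e_i\,(X_i-Y_i). \tag{2.9}$$

The first inequality holds because, by (2.8), $X$ serves every user only from his cheapest centres at the unit costs $c_{ij}+v_i$. The second holds term by term by (2.7), since $X_i\ge Y_i$ on full lines.

Relation (2.9) says that $X$ minimises $Z+\Delta K$. By (2.1), the step changes this function by $u\,[d_{pq}-\Delta(e_p-e_q)]=0$. So $X'$ minimises it too. ∎

The proof used only that $P$ has length $\Delta(e_p-e_q)$ and that $X'$ is a plan. It therefore applies also to shorter shifts, to non-simple paths and to any treatment of ties.

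**Corollary 2.1** (Altar's fundamental theorem). *Let $X$ be an optimum of model B, and let $P$ be a shortest simple path from any line $p$ to any free line $q\ne p$. Let $X'$ be obtained by shifting $u=\min\{\min_t x_{i_tj_t},\,a_q-X_q\}$ along $P$. Then $X'$ is cheapest among the plans with the same line sums as $X'$.*

**Proof.** Lower $a_i$ to $X_i$ for every $i\ne q$. Any lines deleted for zero capacity lie on no path to $q$. Put $e_p=1$, all other $e_i=0$, and $I=X_p-u$.

Then $X$ is still an optimum of model B, the only admissible pair is $(p,q)$, and one step leads to $X'$. Every plan with the line sums of $X'$ respects the new capacities and has investment $K(X')$. Theorem 2.1 now applies. ∎

It remains to consider the end of the computation. In [1] it is asserted without proof that the number of steps is finite.

**Theorem 2.2.** *If the algorithm stops with $K(X)\le I$, then $X$ is an optimum of model A. If it stops for lack of an admissible pair, model A has no feasible solution. It does stop in each of the following cases:*

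*(a) the capacities and the entries of $X^0$ are rational;*

*(b) the data are real, and at each step, once $p$ is chosen, $q$ and $P$ are selected among the permitted choices so that $s$ is least.*

**Proof.** If the algorithm stops with $K(X)\le I$, then $X=X^0$ or $K(X)=I$. In the first case $X$ is cheapest among all plans, and in the second Theorem 2.1 applies.

Suppose there is no admissible pair, and let $e^*$ be the least $e_k$ on a free line. Lines with $e_i<e^*$ are full, and lines with $e_i>e^*$ have $X_i=0$. So every plan $Y$ satisfies

$$K(Y)-K(X)=\sum_i(e_i-e^*)(Y_i-X_i)\ge0,$$

and hence $K(Y)>I$.

Now suppose that the algorithm never stops. Then $u$ always equals one of the first two terms of (2.3), since the third gives $K(X')=I$.

*(a)* Let $N$ be a common denominator of the capacities and the entries of $X^0$. By induction, every $u$ is a positive multiple of $1/N$. Each step therefore lowers $K$ by at least $\delta/N$, where $\delta$ is the least positive difference $e_i-e_k$. This contradicts $K>I$.

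*(b)* By the proof of Theorem 2.1, $\Delta$ never decreases. It has finitely many possible values, so from some step on it is constant. From that step on, associate with $X$ a directed graph on the lines, the columns and one more vertex $\omega$. The weights of its arcs are triples, ordered lexicographically:

| Arc | Present when | Weight |
|---|---|---|
| line $i\to$ column $j$ | $x_{ij}>0$ | $(-c_{ij},0,1)$ |
| column $j\to$ line $i$ | always | $(c_{ij},0,1)$ |
| line $k\to\omega$ | $k$ is free | $(\Delta e_k,e_k,0)$ |

Every vertex can reach $\omega$, and cycles have positive weight by (2.4). So from each vertex $y$ there is a lightest walk to $\omega$, and no lightest walk repeats a vertex. Call its weight $w(y)$. Every arc $y\to z$ satisfies

$$w(y)\le\operatorname{weight}(y\to z)+w(z). \tag{2.10}$$

Call the arc *tight* if equality holds.

A walk from $p$ to $\omega$ consists of a path to a free line $k$ followed by the arc $k\to\omega$. Its weight is $(l+\Delta e_k,\,e_k,\,2s)$. The walk given by $P$ minimises the three coordinates in turn: the first by (2.5), the second because $e_p-e_q$ is greatest, and the third by the rule in (b). Hence its arcs are tight, and $w(p)=(\Delta e_p,e_q,2s)$.

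The step empties a cell of $P$ or fills line $q$, so it deletes a tight arc. The only arcs it can create are reversals of arcs of $P$ and the arc $p\to\omega$. With the old $w$, these satisfy (2.10) strictly. Indeed, an arc and its reversal have total weight $(0,0,2)$, and $e_q<e_p$.

Summing (2.10) along walks of the new graph shows that no value $w(y)$ decreases. There are finitely many possible graphs, so $w$ is eventually constant. After that, each step deletes a tight arc and creates none, which cannot continue forever. ∎

**Remark.** Some proviso such as (a) or (b) is necessary. There are networks with irrational capacities on which the Ford–Fulkerson method, started from the zero flow, admits an infinite sequence of augmentations [11]. Take such a network, with source $p$ and sink $q$.

Introduce a line for each vertex and a column $j$ for each arc, with $b_j$ equal to the capacity of the arc. Represent a flow $f$ by placing $f_j$ in the line of the head of $j$, and $b_j-f_j$ in the line of its tail. Let $X^0$ represent the zero flow. Put $a_i=X^0_i$ for $i\ne q$, and $a_q=1+\sum b_j$. Finally, take all $c_{ij}=0$, $e_p=1$, all other $e_i=0$, and $I=0$. Every augmentation is then a permitted step of Altar's algorithm, which can therefore run forever.

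## 3. NUMERICAL EXAMPLE

We take the data of Altar's first problem, for which $I=5{,}600{,}000$ lei.

*Table 1. Unit costs, capacities and unit investments*

| Line \ User | 1 | 2 | 3 | 4 | 5 | 6 | 7 | $a_i$ | $e_i$ |
|---|---|---|---|---|---|---|---|---|---|
| 1 | 240 | 235 | 225 | 250 | 210 | 215 | 230 | 10000 | 0 |
| 2 | 280 | 275 | 265 | 290 | 250 | 255 | 270 | 4000 | 400 |
| 3 | 250 | 235 | 270 | 245 | 260 | 230 | 244 | 5000 | 0 |
| 4 | 280 | 265 | 300 | 275 | 290 | 260 | 274 | 2000 | 350 |
| 5 | 255 | 255 | 265 | 250 | 245 | 260 | 275 | 15000 | 450 |
| $b_j$ | 5000 | 3000 | 3500 | 4000 | 2000 | 8000 | 2500 | | |

*Table 2. Initial plan $X^0$*

| Line \ User | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| 1 | | | 3500 | | | 6500 | |
| 2 | | | | | | | |
| 3 | | 1000 | | | | 1500 | 2500 |
| 4 | | | | | | | |
| 5 | 5000 | 2000 | | 4000 | 2000 | | |

This plan has $Z=6{,}650{,}000$ and $K=5{,}850{,}000$. It is an optimum of model B, because the prices $(35,0,20,0,0)$ satisfy (2.7) and (2.8) with $0$ in place of $\Delta$.

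The admissible pairs are $(5,2)$ and $(5,4)$, with $d_{52}=5$ and $d_{54}=10$. Hence $\Delta=5/50=10/100=0.1$. The least of these distances divided by the greatest difference is only $5/100$, which illustrates the gap mentioned in part 1.

Formula (2.6) gives

$$v=(80,\ 40,\ 65,\ 35,\ 45).$$

The column minima of $c_{ij}+v_i$ are $300, 300, 305, 295, 290, 295, 309$. They are attained in every occupied cell of Table 2, as (2.8) requires.

The first step moves 2000 t for user 2 from line 5 to line 4. This gives $Z=6{,}670{,}000$ and $K=5{,}650{,}000$. The second step, again with $\Delta=0.1$, moves 1000 t for user 5 from line 5 to line 2. This gives

$$Z=6{,}675{,}000,\qquad K=5{,}600{,}000=I,$$

so by Theorem 2.1 the plan is an optimum of model A.

The final plan in Table 6 of [1] has the same cost and investment, and is therefore optimal too. The initial plan in Table 3 of [1] costs 6,660,500 lei, so as printed it is not an optimum of model B. This is why we started from a different one.
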